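# The feedback gain required by a voltage clamp

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductance-based model becomes contracting under a voltage clamp of sufficiently high gain. We ask how high the gain must be when the channel kinetics are unknown. We assume that the reference and the reversal potentials lie in an interval of length $L$, and that the transition rates have bounded logarithmic slopes. For two-state gates, an entropy-like metric gives an explicit gain that involves neither the time constants nor the capacitance. Its leading constant is optimal in the worst case as $L\to\infty$. For Markov gates with $n$ states, slopes at most $\kappa$, and references of peak-to-peak amplitude $W$, the worst-case gain per unit conductance has order $\kappa L(1+\kappa W)^{n-2}$, for fixed $n$ and large $\kappa L$. Consequently, from three states on, step experiments can underestimate the required gain by an arbitrarily large factor.

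*Keywords:* Contraction analysis; Voltage clamp; Markov ion channel models; Closed-loop identification; Neuronal models.

## 1 Introduction

The identification of neurons has relied on feedback since the voltage-clamp experiments of Hodgkin and Huxley [9]. Burghi, Schoukens and Sepulchre [4] proved that a conductance-based model is contracting under output feedback of large enough gain. From this they derived the consistency of a prediction error method, under persistent excitation.

Their gain condition involves the model that is to be identified. For the Hodgkin-Huxley model, two constant metrics lead them to the values $5.1\times10^8$ and $2.7\times10^3$ mS/cm², the second by random search. Their simulations use a gain of $50$. They propose to test contraction with constant or periodic references, and in their example they use steps. They also suggest that the approach extends to more general contracting channel models.

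This paper asks which gain guarantees contraction *before* the kinetics are known, and how far it can be from the gain that passes every step test. The only quantitative information we use about the kinetics is a bound $|q'(v)|\le\kappa q(v)$ on each transition rate $q$. In thermodynamic channel models, this bounds the charge moved in a transition. The magnitudes of the rates are unrestricted.

For two-state gates, the setting of [4], we give an explicit sufficient gain (Theorem 1). Its leading constant is exact in the worst case as the voltage range $L$ grows (Theorem 2). For the Hodgkin-Huxley model on $[-77,55]$ mV it certifies $900$ mS/cm², whereas no constant metric on the same state set certifies $2300$.

For Markov gates with $n$ states, a gain of order $\kappa L(1+\kappa W)^{n-2}$ per unit conductance suffices for references of amplitude $W$ (Theorem 3). For large $\kappa L$, some channels require a gain of this order (Theorem 4). Step experiments test only the case $W=0$.

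High-gain contraction arguments appear in [10,18], and explicit gains for simplified neuron models in [13,19]. It is known that stability under constant inputs does not imply entrainment [11]. Our results measure this gap for the voltage clamp. The *stationary* sensitivity of a Markov chain to relative changes of its rates is at most proportional to its number of states [12,14]. We need its sensitivity along arbitrary voltage trajectories.

The closest earlier work on that question concerns the coin problem in complexity theory. A read-once branching program of width $n$ and length $N$ amplifies a bias by at most $O(\log N)^{n-2}$. This is due to Steinberger [17], following Brody and Verbin [3], and was extended in [5]. Our lower bound adapts the alternating AND-OR amplification used in that literature. Those upper bounds diverge with the length of the experiment, so they cannot give contraction. Bounds independent of the length are known for regular programs [2] and cut-balanced systems [8]. Our main technical observation is that the length can be replaced by the multiplicative range of the state probabilities, and that a bounded voltage keeps this range bounded however stiff the channel is.

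Section 2 introduces the model. Sections 3 and 4 treat two-state and Markov gates, and Section 5 gives examples. The longer proofs are in the Appendix.

## 2 Preliminaries

Probability distributions are row vectors, and $p(B)=\sum_{x\in B}p_x$. Dots denote time derivatives, and $D^+$ is the upper right Dini derivative. We write $c_n$ and $C_n$ for positive constants that depend only on $n$ and may change between occurrences.

### 2.1 Conductance-based models under voltage clamp

We consider the closed loop

$$c\dot v=-\bar g_0(v-\nu_0)-\sum_{j\ge1}\bar g_jO_j\,(v-\nu_j)+\gamma(r-v),\tag{1}$$

with finitely many currents, $c,\gamma>0$, $\bar g_0\ge0$, and $\bar g_j>0$ for $j\geq 1$. A compact interval $V$ of length $L$ contains every $\nu_j$ and all values of the piecewise continuous reference $r$.

Each current has its own nonempty set $I_j$ of gates, and

$$O_j=\prod_{i\in I_j}(p_if_i)^{d_i},\qquad \dot p_i=p_iQ_i(v).\tag{2}$$

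Here $d_i$ is a positive integer, $p_i$ is a distribution on the states of gate $i$, and $f_i$ is the column vector indicating its open states. The matrix $Q_i(v)$ is an irreducible Markov generator. Each of its rates $q_{xy}$, $x\ne y$, is either identically zero, or positive and continuously differentiable on $V$.

A two-state gate with open probability $w$ obeys the Hodgkin-Huxley equation

$$\dot w=\alpha(v)(1-w)-\beta(v)w.\tag{3}$$

The state set $X$ is the product of $V$ and the probability simplices. It is compact, convex and positively invariant.

### 2.2 Contraction

**Definition 1.** The closed loop is *contracting on* an interval $R\subseteq V$ if there are $M,\lambda>0$ such that

$$\|x(t)-\tilde x(t)\|\le Me^{-\lambda t}\|x(0)-\tilde x(0)\|$$

for all $t\geq0$, every reference with values in $R$, and any two solutions in $X$ driven by that reference.

By convexity of $X$, this is equivalent to uniform exponential decay of the variational equation

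$$c\,\delta\dot v=-\Big(\gamma+\bar g_0+\sum_j\bar g_jO_j\Big)\delta v-\sum_j\bar g_j(v-\nu_j)\,\delta O_j,\tag{4}$$

$$\delta\dot p_i=\delta p_i\,Q_i(v)+p_iQ_i'(v)\,\delta v,\tag{5}$$

where each $\delta p_i$ sums to zero. Contraction passes to the sampled model used in [4].

**Proposition 1.** *Suppose the closed loop is contracting on $R$. For every sufficiently small sampling period $t_s$, its forward-Euler discretization with a noise current $e_k$ leaves $X$ invariant and satisfies*

$$\|x_k-\tilde x_k\|\le M'\rho^k\|x_0-\tilde x_0\|$$

*for some $M'$ and $\rho<1$, uniformly over inputs with $r_k+e_k/\gamma\in R$.*

*Proof.* The noise amounts to a change of reference. For small $t_s$, each $I+t_sQ_i(v)$ is stochastic and the new voltage is a convex combination of points of $V$. Thus $X$ is invariant.

Fix $T$ with $Me^{-\lambda T}\le1/4$. On $[0,T+1]$, the Euler scheme for the state and its variation converges uniformly in the input and the initial state. For small $t_s$, the Jacobian of $\lceil T/t_s\rceil$ steps therefore has norm at most $1/2$. ∎

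This is the forgetting estimate from which [4] obtains the closed-loop stability condition of the prediction error method. We work in continuous time from now on.

## 3 Two-state gates

In this section every gate has the form (3), and there are $a_i,b_i>0$ with

$$|\alpha_i'|\le a_i\alpha_i,\qquad|\beta_i'|\le b_i\beta_i\qquad\text{on }V.\tag{6}$$

### 3.1 An entropy-like metric

Given $a,b>0$, set $w_*=b/(a+b)$ and

$$\varphi(w)=\begin{cases}w\left(a+b\log\dfrac{w_*}{w}\right),&0\le w\le w_*,\\[2mm](1-w)\left(b+a\log\dfrac{1-w_*}{1-w}\right),&w_*\le w\le1,\end{cases}$$

with $\varphi(0)=\varphi(1)=0$.

**Lemma 1.** *The function $\varphi$ is concave and continuously differentiable on $(0,1)$, and*

$$\varphi+(1-w)\varphi'\ge a(1-w),\qquad\varphi-w\varphi'\ge bw.\tag{7}$$

*The first inequality is an equality for $w\ge w_*$, and the second for $w\le w_*$.*

*Proof.* For $w\le w_*$, the derivative $\varphi'=a-b+b\log(w_*/w)$ is decreasing, and $\varphi-w\varphi'=bw$. Moreover,

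$$\varphi+(1-w)\varphi'-a(1-w)=b\left(\log\frac{w_*}{w}-1+\frac{w}{w_*}\right)\ge0.$$

The other branch follows by exchanging $(w,a)$ with $(1-w,b)$. At $w_*$, both branches have value $ab/(a+b)$ and slope $a-b$. ∎

Let $\varphi_i$ correspond to $(a_i,b_i)$, and define

$$H_j(w)=\sum_{i\in I_j}\frac{\partial O_j}{\partial w_i}\,\varphi_i(w_i),\qquad S_j=\max_wH_j(w).$$

Maxima in $w$ are taken over the unit cube.

**Theorem 1.** *Under (6), the closed loop is contracting on $V$ whenever*

$$\gamma+\bar g_0>\max_{v\in V}\sum_j\bar g_j\max_w\big(|v-\nu_j|H_j(w)-O_j(w)\big).\tag{8}$$

*In particular, $\gamma>L\sum_j\bar g_jS_j$ suffices.*

*Proof.* Choose $\eta>0$ so small that (8) holds, with a margin $\epsilon>0$, when each $\varphi_i$ is replaced by $\psi_i=\varphi_i+\eta$. We use the Finsler-Lyapunov function [6]

$$N=\max\{|\delta v|,\ \max_i|z_i|\},\qquad z_i=\delta w_i/\psi_i(w_i),$$

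which is equivalent to the Euclidean norm uniformly on $X$. For $t>0$, all gates lie in $(0,1)$.

Dropping the index, we have $\delta\dot w=-(\alpha+\beta)\delta w+B\,\delta v$, where $B=\alpha'(1-w)-\beta'w$. Therefore

$$\psi\dot z=-\big[\alpha(\psi+(1-w)\psi')+\beta(\psi-w\psi')\big]z+B\,\delta v.$$

By (6) and (7), the bracket is at least $|B|+\eta(\alpha+\beta)$. Hence $|z|=N$ implies

$$D^+|z|\le-\eta(\alpha+\beta)N/\psi.$$

If $|\delta v|=N$, then (4) gives $cD^+|\delta v|\le-\epsilon N$. Thus $D^+N\le-\lambda N$ for some $\lambda>0$ that does not depend on the solution or the reference. ∎

### 3.2 Optimality of the constant

Consider a single current $\bar gO(v-\nu)$ without leak. Fix its exponents and slope bounds, and let $S=\max H$. Every gain above $S\bar gL$ is sufficient, and no smaller constant works for all kinetics.

**Theorem 2.** *For every $\sigma\in(0,S)$ there is an $L_0$ with the following property. For all $L\ge L_0$ and $c,\bar g>0$, there are smooth rates satisfying (6), a reversal potential in $V$, and a periodic reference in $V$, such that the closed loop with $\gamma=\sigma\bar gL$ has an exponentially unstable periodic solution. In particular, it is not contracting on $V$.*

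*Proof.* See Appendix A.1. ∎

The logarithms in $\varphi$ are therefore necessary. Take $O=w^d$ with $d\geq2$ and $a=b=\kappa$. The slope of the steady-state open probability is at most $\max_w2\kappa d\,w^d(1-w)<2\kappa/e$. In contrast, evaluating $H$ at $w=1-1/d$ gives $S\ge(\kappa/e)(1+\log(d/2))$.

## 4 Markov gates

We now let each gate have at most $n$ states, where $n\geq2$, and assume that for some $\kappa>0$,

$$|q_{xy}'|\le\kappa\,q_{xy}\qquad\text{on }V.\tag{9}$$

### 4.1 Sensitivity of a driven gate

The first lemma bounds the variation of a martingale independently of its length.

**Lemma 2.** *Let $Z_0,Z_1,\dots$ take values in $\{1,\dots,n\}$. Let $M_k=f_k(Z_k)\in[0,1]$ be a martingale for the filtration of $(Z_k)$. Suppose that*

$$\omega_x\le\Pr(Z_k=x)\le\Omega\,\omega_x$$

*for all $k$ and $x$, where $\omega_x>0$ and $\Omega\ge1$. Then*

$$\sum_{k\ge1}E|M_k-M_{k-1}|\le C_n(1+\log\Omega)^{n-2}.$$

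*Proof.* See Appendix A.2. ∎

The second lemma supplies its hypothesis. It is a quantitative form of the property called stability in [15] and permanence in [1]. We need a bound that does not depend on the sizes of the rates.

**Lemma 3.** *Let $a_{xy}$ be the rates of an irreducible chain on $n$ states. Let $Q(t)$, $t\ge t_0$, be a continuous generator with $a_{xy}\le q_{xy}(t)\le Ka_{xy}$. Then $\dot p=pQ(t)$ has a solution in the probability simplex such that, for some $\omega_x>0$ and all $t\ge t_0$,*

$$\omega_x\le p_x(t)\le(nK)^{2^n}\omega_x.$$

*Proof.* See Appendix A.3. ∎

Along a voltage trajectory, let $\Phi(s,t)$ denote the transition matrix of a gate, so that $p(t)=p(s)\Phi(s,t)$.

**Proposition 2.** *Assume (9), and let $v:[t_0,\infty)\to V'$ be continuous, where $V'\subseteq V$ is an interval. The gate equation has a solution $\tilde p$ such that, for all $t\ge t_0$,*

$$\int_{t_0}^t\big|\tilde p(s)Q'(v(s))\Phi(s,t)f\big|\,ds\le C_n\kappa(1+\kappa|V'|)^{n-2}.$$

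*Proof.* Take $\tilde p$ from Lemma 3 with $K=e^{\kappa|V'|}$, and let $Z_s$ be the Markov chain with these marginals. Put $f_s=\Phi(s,t)f$. Then $M_s=f_s(Z_s)$ is a martingale in $[0,1]$. By (9), the integrand is at most $\kappa J(s)$, where

$$J(s)=\sum_{x\ne y}\tilde p_x(s)\,q_{xy}(v(s))\,|f_s(y)-f_s(x)|.$$

Keeping only the event $Z_{s+h}\ne Z_s$ gives $E|M_{s+h}-M_s|\ge hJ(s)-o(h)$, uniformly in $s$. Apply Lemma 2 on a grid of mesh $h$, with $\log\Omega=2^n(\log n+\kappa|V'|)$, and let $h\to0$. ∎

### 4.2 The required gain

Let $G=\sum_j\bar g_j\sum_{i\in I_j}d_i$.

**Theorem 3.** *Assume (9), with at most $n$ states per gate. If*

$$\gamma\ge C_n\,G\,\kappa L\,(1+\kappa W)^{n-2},\tag{10}$$

*then the closed loop is contracting on every interval $R\subseteq V$ of length $W\ge0$.*

*Proof.* We first confine the voltage. Write (1) as $c\dot v=(\gamma+\bar g_0)(\hat r-v)+u$, where $|u|\le GL$ and $\hat r$ ranges over an interval of length at most $W$. We may assume $\gamma\ge G\kappa L$. After a time $t_0$, independent of the solution and the reference, $v$ stays in an interval of length at most

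$$W+4GL/\gamma\le W+4/\kappa.$$

Let $\Sigma=C_n\kappa(5+\kappa W)^{n-2}$ be the bound of Proposition 2 for this interval. Choose the constant in (10) so that $\gamma\ge4GL\Sigma$.

Next we bound the response of each gate. Below, $M$ and $\mu$ denote positive constants that depend on the model but not on the solution or the reference. By irreducibility and compactness of $V$, the entries of $\Phi(s,s+1)$ are uniformly positive. Hence $\Phi(s,t)$ has norm at most $Me^{-\mu(t-s)}$ on row vectors that sum to zero. It follows that the kernel

$$k(t,s)=p(s)Q'(v(s))\Phi(s,t)f$$

satisfies $|k(t,s)|\le Me^{-\mu(t-s)}$, and that $\|p(s)-\tilde p(s)\|\le Me^{-\mu(s-t_0)}$.

By Proposition 2, we can thus choose $t_1\geq t_0$ large and $\lambda<\min\{\mu,\gamma/(4c)\}$ small and positive, so that

$$\int_{t_1}^t|k(t,s)|\,e^{\lambda(t-s)}\,ds\le3\Sigma$$

for every gate and all $t\ge t_1$.

Finally we close the loop. Let $N(t)=\max_{t_1\le s\le t}e^{\lambda(s-t_1)}|\delta v(s)|$. Variation of constants in (5) gives

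$$e^{\lambda(t-t_1)}|\delta p_i(t)f_i|\le M\|\delta x(t_1)\|+3\Sigma N(t).$$

Since $|\delta O_j|\le\sum_{i\in I_j}d_i|\delta p_if_i|$, equation (4) yields

$$N(t)\le|\delta v(t_1)|+\frac{GL}{\gamma-c\lambda}\big(M\|\delta x(t_1)\|+3\Sigma N(t)\big).$$

The coefficient of $N(t)$ on the right is less than one. Thus $\delta v$ decays exponentially, and by (5) so does each $\delta p_i$. Gronwall's inequality covers $[0,t_1]$. ∎

The order of (10) cannot be improved, even for exponential rates that satisfy detailed balance at every voltage.

**Theorem 4.** *Let $n\ge2$ and let $\kappa L$ be sufficiently large in terms of $n$. For all $W\in[0,L]$ and $c,\bar g>0$, there exist*

- *a model without leak and with one current $\bar g\,(pf)(v-\nu)$, whose gate has at most $n$ states, a tree as its transition graph, and rates of the form $Ae^{zv}$ with $|z|\le\kappa$,*
- *a gain $\gamma\ge c_n\,\bar g\,\kappa L\,(1+\kappa W)^{n-2}$, and*
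- *a periodic, piecewise constant (possibly constant) reference in a subinterval of $V$ of length $W$,*

*for which the closed loop has two distinct periodic solutions with the period of the reference.*

*Proof.* See Appendix A.4. ∎

**Corollary 1.** *Let $n\ge3$ and let $\kappa L$ be sufficiently large. There is an $n$-state model satisfying (9) for which every constant reference in $V$ produces an equilibrium that attracts all of $X$ exponentially, at every gain $\gamma\ge C_n\bar g\kappa L$. Yet at one such gain, of size at least $c_n\bar g(\kappa L)^{n-1}$, a periodic reference in $V$ produces two distinct periodic responses.*

*Proof.* Apply Theorem 4 with $W=L$, and apply Theorem 3 to the same model with $W=0$. ∎

## 5 Examples

**Example 1.** Consider the Hodgkin-Huxley model of [4] on $V=[-77,55]$, with total current

$$0.3(v+54.4)+120m^3h(v-55)+36m_{\rm K}^4(v+77).$$

Appendix B shows that the right-hand side of (8) is below $900$. Every $\gamma\ge900$ mS/cm² therefore makes the loop contracting on $V$. This remains true if the capacitance and the three time constants are multiplied by arbitrary positive factors.

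Appendix B also shows that, for $\gamma\le2300$, the Jacobian has a positive eigenvalue at a point of $V\times[0,1]^3$. No constant metric on that set can certify such a gain. The value $2.7\times10^3$ found in [4] is thus close to the limit of constant metrics.

**Example 2.** We describe informally the three-state channel of Theorem 4. It has two closed states $0,1$ and an open state $2$.

A first pulse drains state $0$ into state $1$ for $A$ time constants, where $A$ is proportional to $\kappa W$. A second pulse opens part of what remains in state $0$. Further pulses close some open channels and reset the closed ones.

If the clamp error changes the draining rate by a factor $e^\theta$, the remaining fraction is $\exp(-Ae^\theta)$. Its relative change is about $A\theta$. The fraction itself is tiny, but repeated pulses accumulate it in the open state, whose current produces the clamp error. The loop gain is thereby multiplied by $A$. Each additional state allows one more such amplification.

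## 6 Conclusion

A contracting voltage clamp can be designed from bounds on the conductances, the exponents, the voltage range, the slopes of the rates, and the number of states per gate. For two-state gates, the worst-case gain is asymptotically linear in the voltage range, with an explicit constant. Each further state costs a factor of order $1+\kappa W$, which tests with constant references can miss entirely.

The lower bounds use constructed channels and large $\kappa L$, and the constants $c_n,C_n$ have not been optimized. We do not claim that the effect is large in physiological channels. Our results also do not decide whether the Hodgkin-Huxley model satisfies Definition 1 at the gain $50$ used in [4].

## A Proofs

### A.1 Proof of Theorem 2

**A waveform that nearly attains $S$.** Let $\xi_i$ be the variation of gate $i$ under $\delta v\equiv1$:

$$\dot\xi_i=-(\alpha_i+\beta_i)\xi_i+\alpha_i'(1-w_i)-\beta_i'w_i.$$

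We construct rates on $\mathbb R$ and a smooth $T$-periodic voltage $v_*$ whose periodic response $(w,\xi)$ satisfies

$$\frac1T\int_0^T\nabla O(w)\cdot\xi\,dt>\sigma.\tag{11}$$

Pick $w^\circ$ in the open unit cube with $H(w^\circ)>\sigma$. We use a holding level and two further voltage levels for each gate $i$. Given a small $\rho>0$, prescribe the following values:

- At the first level of gate $i$, $(\alpha_i,\beta_i)=(b_i,a_i)$.
- At its second level, $(\alpha_i,\beta_i)=(1,\rho)$ if $w_i^\circ\ge w_{*i}$, and $(\rho,1)$ otherwise.
- At all other levels, $(\alpha_i,\beta_i)=(\rho,\rho)$.

At every level, also prescribe $\alpha_i'=a_i\alpha_i$ and $\beta_i'=-b_i\beta_i$. If the levels are far enough apart, the logarithms of the rates can be interpolated smoothly subject to (6).

Consider first the limiting equations with $\rho=0$. A long stay at the first level of gate $i$ brings $(w_i,\xi_i)$ arbitrarily close to $(w_{*i},\varphi_i(w_{*i}))$. This is uniform over the invariant region $|\xi_i|\le\max\{a_i,b_i\}$. At the second level, the equality cases of (7) show that the solution from that point follows the curve $\xi_i=\varphi_i(w_i)$. It reaches $w_i^\circ$ in finite time. The other gates do not move during these two stays.

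Prepare each gate in turn, then remain at the holding level for almost the whole period. The average in (11) is then arbitrarily close to $H(w^\circ)$.

The period map of $(w,\xi)$ is affine, with triangular linear part and diagonal entries in $(0,1)$. Its periodic solution depends continuously on the coefficients in $L^1$. Hence (11) persists when we first take $\rho>0$ small and then smooth the voltage jumps.

**Closing the loop.** Consider the periodic linear system formed by the gate variations and

$$\delta\dot v=\epsilon\,(-\sigma\,\delta v+\nabla O\cdot\delta w).\tag{12}$$

At $\epsilon=0$ it has a simple Floquet multiplier $1$, with solution $(1,\xi)$. Integrating (12) along the perturbed eigensolution shows that this multiplier becomes

$$1+\epsilon\int_0^T(\nabla O\cdot\xi-\sigma)\,dt+\mathcal O(\epsilon^2).$$

By (11), we can fix $\epsilon>0$ for which it exceeds one.

Take $V=[0,L]$, $\nu=L$ and $\gamma=\sigma\bar gL$. Speed up the rates and the waveform by the factor $\bar gL/(c\epsilon)$. In the original time variable of the waveform, $v_*$ solves (1) for the reference

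$$r=v_*+\frac{\dot v_*}{\sigma\epsilon}+\frac{O(w)(v_*-L)}{\sigma L}.$$

The difference $r-v_*$ is bounded independently of large $L$. After a fixed translation of the rates and the waveform along the voltage axis, both $r$ and $v_*$ lie in the interior of $V$ for all large $L$. Equation (4) becomes

$$\delta\dot v=\epsilon\big(-(\sigma+O/L)\,\delta v+(1-v_*/L)\nabla O\cdot\delta w\big).$$

Its coefficients converge uniformly to those of (12) as $L\to\infty$, so a multiplier exceeds one for large $L$. The periodic solution lies in the interior of $X$, which excludes contraction. ∎

### A.2 Proof of Lemma 2

Martingales with boundedly many values were studied by Sonin [16]. Our argument uses the classical potential function of a distribution and groups the times by the sizes of the probabilities. It suffices to treat a finite horizon. Here $\|\cdot\|$ is the supremum norm.

**Potentials.** For $z\in[0,1]$, let

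$$Y_k(z)=E[\min(z,M_k)-zM_k].$$

Conditional Jensen's inequality gives $Y_k\le Y_{k-1}$, with a nonnegative contribution to the difference from each event $Z_{k-1}=x$. At $z=f_{k-1}(x)$, that event contributes $\frac12E[|M_k-M_{k-1}|;\,Z_{k-1}=x]$. Therefore

$$E|M_k-M_{k-1}|\le2n\|Y_{k-1}-Y_k\|.\tag{13}$$

Let $Y_*\ge Y_0$ be the potential of the constant $EM_0$.

**Decomposition into tents.** Fix $k$. Regard state $x$ as an atom with position $z_x=f_k(x)$ and mass $p_x=\Pr(Z_k=x)$. Order the atoms by position and, separately, by mass, breaking ties by label.

A *block* $B$ is a set of atoms consecutive in position, together with an interval $[z_-,z_+]$ containing them. Define

$$Y^B(z)=\lambda(z-z_-)-\sum_{y\in B}p_y(z-z_y)^+$$

on that interval, and $Y^B=0$ elsewhere. Here $\lambda\in[0,p(B)]$ is chosen so that $Y^B(z_+)=0$, with $\lambda=0$ if the interval is a point. The function $Y^B$ is nonnegative and $p(B)$-Lipschitz on $\mathbb R$, and concave on its interval. The root block consists of all atoms and the interval $[0,1]$, and its function is $Y_k$.

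Call the heaviest atom $x$ of $B$ its *pivot*. Let the *tent* $T_x$ interpolate $Y^B$ linearly at $z_-,z_x,z_+$ and vanish outside $[z_-,z_+]$. The atoms before and after $x$ form two child blocks, on $[z_-,z_x]$ and $[z_x,z_+]$. Their functions sum to $Y^B-T_x$. Recursively, every atom is the pivot of one block, and

$$Y_k=\sum_xT_x.$$

**Types.** Let $\rho_x$ be the power of two in $(p_x/4,p_x/2]$. For the block with pivot $x$, we have $p(B)\le4n\rho_x$.

The point $z_x$ maximizes $Y^B(z)-sz$ on $[z_-,z_+]$ for every $s$ in an interval of length $p_x$ contained in $[-p(B),p(B)]$. This interval contains $l_x\rho_x$ and $(l_x+1)\rho_x$ for some integer $l_x$ with $|l_x|\le4n$.

The *type* of time $k$ consists of the two orders and all the numbers $\rho_x,l_x$. Let $\rho_*$ be the value of $\rho_x$ for the second heaviest atom. Then

$$\|Y_*-Y_k\|\le E|M_k-EM_0|\le2\big(1-\max_xp_x\big)\le8n\rho_*.\tag{14}$$

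**Variation within a type.** Restrict to the times of one type. The atoms of each block, and its pivot, are the same at all these times. Write $\Delta$ for an increment along this subsequence, and $\operatorname{Var}$ for the sum of the norms of the increments.

We prove, from the root downward, that each nonempty block with pivot $x$ satisfies

$$\sum\|(\Delta Y^B)^+\|+\rho_x(\operatorname{Var}z_-+\operatorname{Var}z_+)\le C_n\rho_*,\tag{15}$$

$$\operatorname{Var}T_x+\rho_x\operatorname{Var}z_x\le C_n\rho_*.\tag{16}$$

For the root, the left-hand side of (15) is zero.

Assume (15). For each of the two fixed slopes $s\in\{l_x\rho_x,(l_x+1)\rho_x\}$, put

$$F_s=\max_{z_-\le z\le z_+}\big(Y^B(z)-sz\big)=Y^B(z_x)-sz_x.$$

Projecting the new maximizer onto the old interval gives

$$\Delta F_s\le\|(\Delta Y^B)^+\|+8n\rho_x\max\{|\Delta z_-|,|\Delta z_+|\}.$$

So the positive increments of $F_s$ sum to at most $C_n\rho_*$. The oscillation of $F_s$ is also at most $C_n\rho_*$. For the root this follows from (14), and for other blocks from $|F_s|\le8n\rho_x\le 8n\rho_*$.

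Hence $\operatorname{Var}F_s\le C_n\rho_*$. Subtracting the expressions for the two slopes bounds $\rho_x\operatorname{Var}z_x$ by $C_n\rho_*$. Either expression then gives the same bound for $\operatorname{Var}\big(Y^B(z_x)\big)$.

Let $D=\max\{|\Delta z_-|,|\Delta z_x|,|\Delta z_+|\}$. Comparing corresponding points on the edges of two successive tents gives

$$\|\Delta T_x\|\le\big|\Delta\big(Y^B(z_x)\big)\big|+4n\rho_xD.$$

This proves (16).

Now let $B'$ be a child of $B$. On the intersection of its old and new intervals, $\Delta Y^{B'}=\Delta Y^B-\Delta T_x$. At any other point, the new function is at most $4n\rho_xD$ and the old one is nonnegative. Thus

$$\|(\Delta Y^{B'})^+\|\le\|(\Delta Y^B)^+\|+\|\Delta T_x\|+4n\rho_xD.$$

The pivot of $B'$ is no heavier than $x$, so (15) holds for $B'$. The recursion has depth at most $n$. We conclude that $\operatorname{Var}Y\le C_n\rho_*$ within each type.

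**Summation over types.** Let $k'<k$ be the preceding time with the type of $k$. By monotonicity, $\|Y_{k-1}-Y_k\|\le\|Y_{k'}-Y_k\|$. If there is no such $k'$, use $Y_*$ and (14) instead. This gives

$$\sum_k\|Y_{k-1}-Y_k\|\le C_n\sum_{\text{types}}\rho_*.$$

There are at most $C_n$ choices for the orders, the integers $l_x$, and the scale of the heaviest atom, whose mass is at least $1/n$. The possible values of $\rho_*$ sum to at most one. Each of the other $n-2$ scales takes at most $2+\log_2\Omega$ values. With (13), this proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $\pi$ be stationary for the rates $a_{xy}$, and label the states so that $\pi_1\ge\dots\ge\pi_n$. For a set of states $B$, define

$$\Lambda(B)=\prod_{i\in B}(nK)^{2^{n-i}},\qquad b(B)=\sum_{j\in B}\pi_j\,\Lambda(B\cap\{1,\dots,j\}).$$

Removing $x\in B$ affects only terms with $j\ge x$, so

$$b(B)-b(B\setminus\{x\})\le n\pi_x\Lambda(B).\tag{17}$$

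For $y\notin B$, the inequality $2^{n-y}\ge1+\sum_{i>y}2^{n-i}$ gives

$$b(B\cup\{y\})-b(B)\ge nK\pi_y\Lambda(B).\tag{18}$$

Let $\mathcal P$ be the polytope of vectors with $p(B)\ge b(B)$ for all $B$, and with equality for the full set. It contains the vector $p_j=\pi_j\Lambda(\{1,\dots,j\})$.

Suppose $p\in\mathcal P$ and $p(B)=b(B)$. By (17) and (18), $p_x\le n\pi_x\Lambda(B)$ for $x\in B$, and $p_y\ge nK\pi_y\Lambda(B)$ for $y\notin B$. By stationarity of $\pi$,

$$\dot p(B)\ge nK\Lambda(B)\sum_{x\in B,\,y\notin B}(\pi_ya_{yx}-\pi_xa_{xy})=0.$$

The total mass is conserved, so the vector field lies in the tangent cone of $\mathcal P$ at every point. Hence $\mathcal P$ is positively invariant.

The singleton constraints, and (17) for the full set, show that $\pi_x\le p_x\le(nK)^{2^n}\pi_x$ on $\mathcal P$. Dividing a solution in $\mathcal P$ by its total mass proves the lemma. ∎

### A.4 Proof of Theorem 4

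Translate $V$ to $[-L/2,L/2]$ and put $Z=\kappa W$.

**Two states, or bounded $Z$.** Take

$$\alpha=e^{\kappa v},\quad\beta=e^{-\kappa v},\quad\nu=L/2,\quad\gamma=\bar g\kappa L/8,\quad r=-2/\kappa.$$

The equilibria are the zeros of

$$F(v)=\gamma(r-v)-\frac{\bar g(v-\nu)}{1+e^{-2\kappa v}}.$$

For $\kappa L>4$, we have $F(0)=0$, $F'(0)>0$ and $F(L/2)<0$. So there are at least two equilibria. This proves the theorem if $n=2$, or if $Z$ is bounded in terms of $n$. From now on, $\ell=n-1\ge2$ and $Z$ is large in terms of $n$.

**The channel.** The states are $0,1,\dots,\ell$, and only $\ell$ is open. Write $P=p_\ell$. For $1\le j\le\ell$, transition $j$ is $0\to j$, and transition $-j$ is $j\to0$. For $j=\pm1,\dots,\pm\ell$, set

$$u_j=\frac{j}{4\ell},\qquad v_j=u_jW,\qquad q_j(v)=\varepsilon\exp\big(\kappa u_j(v-v_j/2)\big).$$

Transition $j$ dominates at $v_j$, because for $i\ne j$,

$$\frac{q_i(v_j)}{q_j(v_j)}=e^{-Z(u_i-u_j)^2/2}\le\chi:=e^{-Z/(32\ell^2)}.$$

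Let $N=\lfloor e^{Z/(128\ell^3)}\rfloor$, let $s\in(0,1)$ solve $s=(1-s)^N$, and put $A=\log(1/s)$. For large $N$ we have $1/N\le s\le N^{-1/2}$, so $Z/(512\ell^3)\le A\le Z$. Choose

$$\nu=(-1)^{\ell-1}\frac L2,\qquad\gamma=\frac{\bar g\kappa L}{768\,\ell}\Big(\frac A2\Big)^{\ell-1}.\tag{19}$$

This gain has the required order, and $\gamma\ge\bar g\kappa L$ for large $Z$.

**Pulses.** The pulse $(j,T)$ holds the reference at

$$r_j=v_j+\frac{\bar g}{2\gamma}(v_j-\nu)$$

for a time $T/q_j(v_j)$. We call $T$ its duration. The values $r_j$ lie in $V$ and differ by at most $W$. During the pulse,

$$c\dot v=-(\gamma+\bar gP)(v-\bar v_j(P)),\qquad\bar v_j(P)=v_j+\frac{\bar g(P-\frac12)(\nu-v_j)}{\gamma+\bar gP}.$$

Since $\dot P=\mathcal O(\varepsilon)$, we have $|v-\bar v_j(P)|\le Le^{-\gamma t/c}+\mathcal O(\varepsilon)$ at time $t$ into the pulse.

Fix a finite sequence of pulses and apply Gronwall's inequality in the time $\varepsilon t$. As $\varepsilon\to0$, the distribution converges, uniformly in the initial state, to that of the *reduced system* in which $v=\bar v_j(P)$.

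In the reduced system, measured in units of pulse duration, transition $j$ has rate $e^{\theta_j(P)}$, where

$$\theta_j(P)=\kappa u_j(\bar v_j(P)-v_j).$$

We have $|\theta_j|\le1/10$ and $|\theta_j'|\le1$. Every other transition has rate at most $2\chi$.

**The protocol.** Define sequences of pulses by

$$\mathcal W_1=(1,A),\qquad\mathcal W_{k+1}=\big[\mathcal W_k,\ (k+1,Z),\ (-k,Z)\big]^N$$

for $1\le k\le\ell-2$, where the power denotes repetition. One period of the reference is

$$\mathcal W_{\ell-1},\ (\ell,s),\ (-\ell,s^2),\ (-1,Z),\dots,(-(\ell-1),Z).$$

Its total duration satisfies $T\le C_nZN^{\ell-2}$.

Along a reduced solution with initial open probability $P_0$, each pulse acts by a stochastic matrix. We form *ideal* matrices in three steps:

1. Delete all transitions except the dominant one.
2. In the pulses $(1,A)$, freeze $\theta_1$ at $\theta=\theta_1(P_0)$.
3. Replace the pulses written with duration $Z$ by complete transfers.

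Errors in $\ell^1$ norm add under products of stochastic matrices. Steps 1 and 3 cost at most $C_n\chi T$. During $\mathcal W_{\ell-1}$ no dominant transition touches the open state, so $|P-P_0|\le2\chi T$. Step 2 therefore costs at most $C_n\chi T^2$. By the choice of $N$, for large $Z$ the total error is at most

$$C_n\chi Z^2N^{2\ell-4}\le\frac{1}{100N^2}\le\frac{s^2}{100}.$$

Choose $\varepsilon$ so that the reduction itself costs at most $s^2/100$. After one period, the true and ideal distributions then differ by at most $s^2/50$.

**Amplification.** Suppose states $1,\dots,k$ are empty. By induction, the ideal sequence $\mathcal W_k$ leaves a fraction $s_k$ of the mass of state $0$ in place and moves the rest to state $k$, where

$$s_1=\exp(-Ae^\theta),\qquad s_{k+1}=(1-s_k)^N.$$

Write $s_k=se^{x_k}$ and $x_0=\theta$. Then $x_1=-A(e^{x_0}-1)$, and for $k\geq1$,

$$x_{k+1}=-A\left(\frac{\log(1-se^{x_k})}{\log(1-s)}-1\right).$$

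By convexity of $y\mapsto-\log(1-y)$, the quotient is at least $e^{x_k}$ when $x_k\ge0$, and at most $e^{x_k}$ when $x_k\le0$. Thus the signs alternate, and

$$|x_{k+1}|\ge\tfrac A2\min\{|x_k|,1\}.$$

If $|P_0-\frac12|\ge\frac18$, then $|\theta|\ge\bar g\kappa L/(256\ell\gamma)$. By (19), and since $A\ge6$, we obtain $|x_{\ell-1}|\ge3$. The choice of $\nu$ gives $x_{\ell-1}$ the sign of $P_0-\frac12$. Hence

$$s_{\ell-1}\ge20s\ \text{ if }P_0\ge\tfrac58,\qquad s_{\ell-1}\le s/20\ \text{ if }P_0\le\tfrac38.$$

**Two invariant sets.** Start the ideal period with all closed mass in state $0$. It ends with open probability

$$P_1=\big(P_0+(1-P_0)s_{\ell-1}\eta_1\big)(1-\eta_2),$$

where $\eta_1,\eta_2$ are the fractions moved by the pulses $(\ell,s)$ and $(-\ell,s^2)$. For small $s$, both $\eta_1/s$ and $\eta_2/s^2$ lie in $[0.8,1.2]$. Consequently,

$$P_0\ge\tfrac58\ \Rightarrow\ P_1\ge\tfrac58+4s^2,\qquad P_0\le\tfrac38\ \Rightarrow\ P_1\le\tfrac38-\tfrac{s^2}{5}.\tag{20}$$

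Define

$$X_\pm=\Big\{(v,p)\in X:\ \sum_{k=1}^{\ell-1}p_k\le\frac{s^2}{50},\ \ \pm\big(P-\tfrac12\big)\ge\tfrac18\Big\}.$$

The ideal period empties states $1,\dots,\ell-1$ from any initial distribution. The true period therefore preserves the first constraint.

Moving the initial mass of those states to state $0$ changes $p$ by at most $s^2/25$ in $\ell^1$ norm. Together with the error $s^2/50$, this is smaller than both margins in (20). So the second constraint is preserved as well.

The true period map thus sends each of the disjoint compact convex sets $X_\pm$ into itself. Brouwer's theorem gives a periodic solution starting in each. ∎

## B Hodgkin-Huxley computations

With $F(x)=x/(1-e^{-x})$, the rates are

$$\begin{aligned}\alpha_m&=F\big(\tfrac{v+40}{10}\big),&\beta_m&=4e^{-(v+65)/18},\\ \alpha_h&=0.07e^{-(v+65)/20},&\beta_h&=\big(1+e^{-(v+35)/10}\big)^{-1},\\ \alpha_{\rm K}&=0.1F\big(\tfrac{v+55}{10}\big),&\beta_{\rm K}&=0.125e^{-(v+65)/80}.\end{aligned}$$

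Since $1/F(x)=\int_0^1e^{-xt}dt$, the function $(\log F)'$ is decreasing with values in $(0,1)$. At $x=-3.7$ it is below $0.76$. On $[-77,55]$ we may therefore take $(a,b)$ equal to $(0.076,1/18)$, $(0.05,0.1)$ and $(0.1,1/80)$ for the three gates.

**The sufficient gain.** The sum in (8) is convex in $v$, so it suffices to check the endpoints.

At $v=55$ the sodium term is zero. Since $\max\varphi_{\rm K}=\frac{4}{45}e^{-7/8}<0.0371$, the potassium term is below $36\cdot132\cdot4\cdot0.0371<706$.

At $v=-77$ the potassium term is zero, and we must bound

$$E(m,h)=132\big(3m^2h\,\varphi_m(m)+m^3\varphi_h(h)\big)-m^3h.$$

The tangent at $m=0.86$ gives $\varphi_m\le0.098-0.0873m$. Also $\max\varphi_h=\frac1{15}e^{-1/2}<0.0405$, and the tangent at $h=5/6$ gives $\varphi_h\le0.0084+0.0847(1-h)$. Hence $\varphi_h$ lies below the piecewise linear function through

$$(0,\,0.0405),\qquad(5/8,\,0.0405),\qquad(1,\,0.0084).$$

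The resulting bound on $E$ is piecewise affine in $h$. At these three nodes it is at most

$$5.35m^3,\qquad24.26m^2-16.88m^3,\qquad38.81m^2-34.46m^3.$$

Using $\max_{m\geq0}(Am^2-Bm^3)=4A^3/(27B^2)$, we get $E<7.43$. The sodium term is therefore below $120\cdot7.43<900$.

**Constant metrics.** Let $J$ be the Jacobian at $(v,m,h,m_{\rm K})=(-77,1,1,0)$. By a Schur complement, $\det(-J)$ has the sign of

$$\gamma+120.3-\frac{2640\,\beta_m}{\alpha_m+\beta_m}+\frac{1584\,\beta_h(1-\beta_h)}{\alpha_h+\beta_h}.$$

The first fraction exceeds $2608$ and the second is below $163$. The expression is thus negative for $\gamma\le2300$, and $J$ has a positive real eigenvalue. Every matrix measure of $J$ is then positive [7], so no constant norm certifies contraction at this point.
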